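# A Quantile Proof of Optimal Routing for LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekoninck, Baader and Vechev showed that an optimal budgeted router for large language models (LLMs) maximizes a linear tradeoff between quality and cost, randomizing between the cheapest and the most expensive maximizer. The difficulty is to find a tradeoff parameter that meets the budget. Existing proofs do so through (1) an analysis of how the maximizers vary with the parameter, (2) strong duality, or (3) a convex hull for each query. We replace these by one identity: the costs of the two extreme strategies are the open and closed tails of an explicit function. The required parameter is then a quantile. The proof is self-contained, gives both hyperparameters in closed form, and removes the original finiteness assumption at every budget above the minimum. We also derive the versions for cascading and cascade routing, and show that sharing one mixing probability across their steps can lose quality.

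## 1 Introduction

A system with several LLMs must decide which of them answers each query. When only the average cost is limited, these decisions are coupled, since money spent on one query is unavailable for the others.

**The Routing Theorem** Dekoninck et al. (2025) prove that a single price $\lambda$ decouples the decisions. An optimal router maximizes quality minus $\lambda$ times cost on each query and breaks ties with a coin of bias $\gamma$. This is their Theorem 1, stated precisely as their Theorem 4. It is the main result of their analysis: the theorems on cascading and cascade routing apply it step by step.

**Finding the Price** Given a price at which the budget is met, optimality takes one line. To show that such a price exists, the original proof uses four lemmas and assumes that ties occur at only finitely many prices. The shortest alternative we know (Lai et al., 2026) treats finite query sets and imports the price from linear programming duality. Related results use a generalized Neyman–Pearson lemma (Charusaie & Samadi, 2024) or convex hulls (Sverdrup et al., 2023).

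**This Work: The Price as a Quantile** We ask, for a query $x$ and a spending level $t$, up to which price it pays to spend more than $t$ on $x$. The answer is a max–min of slopes, borrowed from isotonic regression. Integrating over $t$ and $x$ turns the cost of a router into a tail of this function, and meeting the budget amounts to choosing a quantile.

**Key Contributions**

- We prove the full routing theorem from one identity, under weaker assumptions and with explicit $\lambda$ and $\gamma$ (§2).
- We deduce the cascading and cascade routing theorems for the optimization problems displayed by Dekoninck et al., and refute a stronger reading of them (§3).

## 2 Routing as Quantile Selection

**Brief Overview** We state the theorem, introduce the identity behind it, and work through an example. The complete proof is App. A.

**Routing** Queries $x$ are drawn from a distribution $\mathcal X$. The models $m_1,\dots,m_k$ have quality estimates $\hat q_i(x)$ and cost estimates $\hat c_i(x)$, which are arbitrary integrable real functions.

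**Definition 1 (Optimal Routing).** A *routing strategy* $s$ measurably assigns to each query a probability vector $(s_1(x),\dots,s_k(x))$. Its quality and cost are

$$Q(s)=\mathbb E\sum_i s_i(x)\hat q_i(x),\qquad C(s)=\mathbb E\sum_i s_i(x)\hat c_i(x).$$

For a budget $B$, it is *admissible* if $C(s)\le B$, and *optimal* if it maximizes $Q$ among admissible strategies.

Admissible strategies exist exactly when $B\ge B_0:=\mathbb E\min_i\hat c_i(x)$.

**Quality and Cost** A model is *$\lambda$-best* on $x$ if it maximizes the tradeoff $\tau_i(x,\lambda)=\hat q_i(x)-\lambda\hat c_i(x)$. Let $S_\lambda$ be the set of strategies that use only $\lambda$-best models. The strategies $s^\lambda_{\min}$ and $s^\lambda_{\max}$ select the cheapest and the most expensive $\lambda$-best model, with remaining ties broken by index. For $\gamma\in[0,1]$, write

$$s^{\lambda,\gamma}=\gamma s^\lambda_{\min}+(1-\gamma)s^\lambda_{\max}\in S_\lambda .$$

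Let $\Lambda$ be the set of real $\lambda$ at which two models of different cost have equal tradeoff on some query.

**Theorem 1 (Optimal Routing).** *Suppose that $B>B_0$, or that $B=B_0$ and $\Lambda$ is finite.*

*(a) There are $\lambda\ge0$ and $\gamma\in[0,1]$ such that $s^{\lambda,\gamma}$ is admissible, and costs exactly $B$ if $\lambda>0$.*

*(b) Every admissible strategy in $S_0$ is optimal, and so is every strategy of cost $B$ in any $S_\lambda$ with $\lambda\ge 0$.*

*In particular, the strategy in (a) is optimal.*

This contains Theorems 1 and 4 of Dekoninck et al., who assume finitely many tie prices at every budget. If $S_0$ has no admissible member, the price in (a) is positive, so the budget is met exactly, as they assert.

Some assumption is necessary at $B=B_0$. Take $x$ uniform on $(0,1]$, $\hat q(x)=(0,1)$, $\hat c(x)=(0,x)$ and $B=0$. Then every strategy in every $S_\lambda$ has positive cost.

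**The Cost Identity** Our proof uses one auxiliary function.

**Definition 2 (Break-Even Price).** On $\Omega=\{(x,t):\min_i\hat c_i(x)\le t<\max_i\hat c_i(x)\}$, let

$$\rho(x,t)=\max_{i:\ \hat c_i(x)>t}\ \ \min_{j:\ \hat c_j(x)\le t}\ \frac{\hat q_i(x)-\hat q_j(x)}{\hat c_i(x)-\hat c_j(x)}. \tag{1}$$

We measure subsets of $\Omega$ by expected length: $\nu(A)=\mathbb E\,\mathrm{length}\{t:(x,t)\in A\}$.

Both index sets in (1) are finite and nonempty, so $\rho$ is a measurable real function. The measure $\nu$ is finite because the costs are integrable.

**Lemma 1 (Costs Are Tails).** *For every $\lambda$,*

$$C(s^\lambda_{\min})=B_0+\nu(\rho>\lambda),\qquad C(s^\lambda_{\max})=B_0+\nu(\rho\ge\lambda).$$

Lemma 1 takes the place of all four lemmas in the original proof. It is checked at one fixed price, so we never track how the best models change as the price moves.

**Hyperparameters** The proof of Theorem 1 yields

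$$\lambda=\inf\{\mu\ge0:\nu(\rho>\mu)\le B-B_0\},\qquad 1-\gamma=\frac{B-B_0-\nu(\rho>\lambda)}{\nu(\rho=\lambda)}, \tag{2}$$

except that $\gamma=1$ if $\lambda=0$ or the denominator vanishes. On a validation set, $\lambda$ is a weighted quantile of at most $k-1$ numbers per query.

**Example** Take costs $(1,2,4)$ and two equally likely queries with qualities $(0.2,0.6,0.8)$ and $(0.2,0.3,0.8)$. On the first query, $\rho$ equals $0.4$ on $[1,2)$ and $0.1$ on $[2,4)$. On the second, it equals $0.2$ throughout. The values $0.4$, $0.2$, $0.1$ thus have masses $1/2$, $3/2$, $1$. For $B=2$, formula (2) gives $\lambda=0.2$ and $\gamma=2/3$. The first query goes to $m_2$. The second goes to $m_1$ with probability $2/3$ and to $m_3$ otherwise.

## 3 Cascades as Repeated Routing

**Brief Overview** We apply Theorem 1 to cascading and cascade routing together, and then delimit the sense in which the result is optimal. Proofs are in App. B.

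**Cascading and Cascade Routing** At step $j$, the *state* consists of the query, the $j-1$ models already run, and their outputs. A router, using fresh randomness, selects a *supermodel*: a nonempty set of models that includes those already run. Cascading allows only the sets $\{m_1,\dots,m_i\}$, while cascade routing allows all of them. If the selected set contains no new model, the process stops. Otherwise a cascade runs the next model, and a cascade router runs the cheapest new one, with ties broken by index.

Each supermodel has a quality and a cost estimate in each state. We assume that these, and the overall quality and cost of the process, are integrable under every strategy. The set $\Lambda$ now collects the tie prices of supermodels over all steps and states.

**Optimal Cascades** Dekoninck et al. (App. B and C) formalize optimality by two problems.

- The *inner problem* at step $j$ is the routing problem over supermodels with a budget $B_j$. Each state is weighted by the probability of reaching it.
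- The *outer problem* uses $s^{\lambda_j,\gamma}$ at step $j$. It maximizes expected overall quality over $\lambda_1,\dots,\lambda_k\ge0$ and $\gamma\in[0,1]$, subject to expected overall cost at most $B$.

In this formulation, their Theorems 2 and 3 read as follows.

**Theorem 2 (Optimal Cascading and Cascade Routing).** *Let $\Lambda$ be finite. Every feasible inner problem has a solution $s^{\lambda_j,\gamma_j}$. If the outer problem is feasible, it has a maximizer $(\lambda_1,\dots,\lambda_k,\gamma)$, and each step $s^{\lambda_j,\gamma}$ solves its inner problem for the budget it uses.*

**The Shared Mixing Probability** Dekoninck et al. also describe the outer problem as a search over all step budgets $B_j$, and remark that one $\gamma$ suffices. This stronger claim is false, even with exact estimates.

**Proposition 1 (Loss from a Shared $\gamma$).** *For both cascading and cascade routing, there are an instance and a budget at which an admissible strategy with steps $s^{\lambda_j,\gamma_j}$ has strictly higher quality than every admissible strategy with steps $s^{\lambda'_j,\gamma}$.*

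Theorem 2 therefore cannot be strengthened to optimality over all step budgets, or over all sequential strategies. Theorem 1 is unaffected.

## 4 Related Work

**Routing** The problem and the form of its solution are those of Dekoninck et al. (2025). Their four lemmas establish convexity of $S_\lambda$, monotonicity of cost, the behavior of $S_\lambda$ between and at tie prices, and an intermediate value property. Lai et al. (2026, App. A.3.5) obtain the same mixture for finitely many queries from strong duality and dual attainment. Charusaie & Samadi (2024, Theorem 4.2) give an analogous rule for learning to defer, locating the price through monotonicity and one-sided limits of the constraint. Such Lagrangian arguments were used earlier for constrained Markov chains (Beutler & Ross, 1985).

**Budgeted Allocation** The closest result is Theorem 1 of Sverdrup et al. (2023) on treatment allocation, which builds on the multiple-choice knapsack analysis of Sinha & Zoltners (1979) and Zemel (1980). These works discard the options below each convex hull, order the remaining ones, and threshold the slopes between neighbors. The idea of a threshold on slopes is theirs, and $\rho(x,\cdot)$ is the slope of the upper hull. Our proof does not need that fact: taking (1) as the definition removes both the construction of the hull and the argument that the discarded options are unnecessary.

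**Classical Ingredients** The max–min formula comes from isotonic regression (Ayer et al., 1955). The equivalences in the proof of Lemma 1 are a finite form of the switch relation in monotone estimation (Groeneboom, 1985). Choosing a quantile and randomizing at its atom is the standard construction for the lemma of Neyman & Pearson (1933); see Lehmann & Romano (2005, Theorem 3.2.1). Part (b) of Theorem 1 is the argument of Everett (1963), which the original proof also uses. Our contributions are the reduction of the routing theorem to Lemma 1 and the example in Proposition 1. The proofs below assume none of these cited results.

## 5 Conclusion

The cost of a tradeoff-maximizing router is a tail of the break-even price, so the routing theorem reduces to the existence of a quantile. The same argument solves each step of a cascade, although different steps may need different mixing probabilities.

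## A Routing

**Proof of Lemma 1.** Fix $(x,t)\in\Omega$. Call a model *expensive* if its cost on $x$ exceeds $t$, and *cheap* otherwise. For expensive $i$ and cheap $j$, the quotient in (1) minus $\lambda$ has the same sign as $\tau_i(x,\lambda)-\tau_j(x,\lambda)$. Comparing models by their tradeoff, we get

$$
\begin{aligned}
\rho(x,t)>\lambda
&\iff \text{some expensive model beats every cheap one}\\
&\iff \text{every $\lambda$-best model is expensive}
\iff s^\lambda_{\min}\text{ spends more than $t$ on $x$},\\[4pt]
\rho(x,t)\ge\lambda
&\iff \text{some expensive model beats or ties every cheap one}\\
&\iff \text{some $\lambda$-best model is expensive}
\iff s^\lambda_{\max}\text{ spends more than $t$ on $x$}.
\end{aligned}
$$

In either case, if the strategy spends $c$ on $x$, these levels $t$ form the interval $[\min_i\hat c_i(x),c)$. Its expected length is the cost of the strategy minus $B_0$. ∎

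**Proof of Theorem 1.** (a) As $\mu\to\infty$, the tail $\nu(\rho>\mu)$ decreases to $0$. It reaches $0$ if $\Lambda$ is finite, since $\rho$ takes its values in $\Lambda$. Under either hypothesis, the quantile $\lambda$ in (2) is therefore finite.

Letting $\mu\downarrow\lambda$ gives $\nu(\rho>\lambda)\le B-B_0$. By Lemma 1, this says $C(s^\lambda_{\min})\le B$. If $\lambda=0$, take $\gamma=1$. Otherwise, letting $\mu\uparrow\lambda$ gives $\nu(\rho\ge\lambda)\ge B-B_0$, that is, $C(s^\lambda_{\max})\ge B$. Some mixture of the two strategies then costs exactly $B$.

(b) Let $s\in S_\lambda$ be admissible, with $\lambda=0$ or $C(s)=B$. For every admissible $s'$,

$$Q(s')-\lambda B\ \le\ Q(s')-\lambda C(s')\ \le\ \mathbb E\max_i\tau_i(x,\lambda)\ =\ Q(s)-\lambda C(s)\ =\ Q(s)-\lambda B.$$

Hence $Q(s')\le Q(s)$. ∎

## B Cascading and Cascade Routing

**Proof of Theorem 2.** App. A uses neither that the query measure has total mass one, nor that every query offers the same options. Theorem 1 thus applies with states as queries and supermodels as models. It solves every feasible inner problem. By part (b), any $s^{\lambda_j,\gamma}$ also solves the inner problem whose budget is its own cost.

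It remains to show that the outer maximum is attained. The set $\Lambda$ cuts $[0,\infty)$ into finitely many points and intervals. On each piece, all tradeoff comparisons in all states are fixed. Each step therefore has only finitely many pairs $(s^{\lambda_j}_{\min},s^{\lambda_j}_{\max})$.

Fix one pair per step. Conditioning on the $k$ coin flips shows that expected overall quality and cost are polynomials in $\gamma$. The feasible $\gamma$ form a compact set, on which quality attains a maximum if the set is nonempty. The best of these finitely many maxima solves the outer problem. ∎

### B.1 Sharing the Mixing Probability

**Proof of Proposition 1.** Take four models of cost $1$ and two equally likely query types $u$ and $v$. On each query at most one model is correct, and $m_1,\dots,m_4$ are correct with probabilities

$$u:\ \left(\tfrac12,\tfrac13,\tfrac1{12},0\right),\qquad v:\ \left(\tfrac12,\tfrac14,\tfrac18,\tfrac18\right).$$

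Running a model reveals whether it is correct. The overall quality $Q$ is the probability of finding a correct answer, and $C$ is the expected number of runs. The cost estimate of a supermodel is its size. Its quality estimate is the conditional probability that it contains a correct model.

Consider any strategy with steps $s^{\lambda_j,\gamma_j}$. Each new model adds its conditional probability of being correct, minus $\lambda_j$, to the tradeoff of a supermodel. These probabilities are nonincreasing in the index, so the selected supermodels are initial segments. Cascade routing and cascading thus coincide, and $m_1$ always runs first.

After $j-1$ failures, $m_j$ is correct with probability $r_j$, where

$$r(u)=\left(\tfrac12,\tfrac23,\tfrac12,0\right),\qquad r(v)=\left(\tfrac12,\tfrac12,\tfrac12,1\right).$$

For $j\ge2$, it is then run with probability $1$, $1-\gamma_j$ or $0$, according as $r_j$ is above, equal to or below $\lambda_j$. Let $a,b,d$ be these probabilities for $m_2,m_3,m_4$ on $v$, and put $p=abd$. Since $r_3(u)=r_3(v)$, the probability for $m_3$ on $u$ is also $b$.

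Each run contributes its conditional success probability minus $\tfrac12$ to $Q-C/2$. Only two kinds of run contribute positively. These are $m_2$ on $u$ after one failure, which occurs with probability at most $\tfrac14$, and $m_4$ on $v$ after three failures, which occurs with probability $p/16$. Hence

$$Q\le \frac C2+\frac1{24}+\frac p{32}. \tag{3}$$

If $p>0$, then $\lambda_2\le\tfrac12$, so on $u$ a failure of $m_1$ is always followed by $m_2$. Counting runs, and using the AM–GM inequality and $ab\ge p$, gives

$$C\ \ge\ \frac54+\frac a4+\frac b{12}+\frac{ab}8+\frac p{16}\ \ge\ \frac54+\sqrt{\frac p{12}}+\frac{3p}{16}. \tag{4}$$

Now set every $\lambda_j=\tfrac12$, with $\gamma_2=\tfrac34$ and $\gamma_3=\tfrac14$. Then $(a,b,d)=(\tfrac14,\tfrac34,1)$ and $p=\tfrac3{16}$, and (3) and (4) are equalities. Let $B=\tfrac{361}{256}$ be the cost of this strategy.

Any admissible strategy of the same form with at least this quality has $p\ge\tfrac3{16}$ by (3). The right side of (4) is strictly increasing in $p$ and equals $B$ at $p=\tfrac3{16}$, so equality holds throughout (4). This forces $ab=\tfrac3{16}$ and $a/4=b/12$, that is, $a=\tfrac14$ and $b=\tfrac34$. Therefore $\gamma_2=\tfrac34\ne\tfrac14=\gamma_3$. ∎
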